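# Sharp forcing thresholds and arbitrarily slow convergence of the inexact generalized Newton method for semismooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a fixed forcing term $\eta$ may be near an interior solution of a bound-constrained semismooth system whose B-subdifferential has condition numbers at most $\kappa>1$. If $\eta<2/(\kappa+\kappa^{-1})$, a small constant step length gives local q-linear convergence. Above this value no choice of step lengths guarantees any rate. In every dimension $n\ge3$ and for every null sequence, we construct a system and inexact Newton directions for which the error eventually exceeds that sequence, from every starting point other than the solution and for all real step lengths. The system is strongly semismooth, is smooth away from its only solution, and has a continuously differentiable merit function. For backtracking with Armijo constant $\beta$ and any finite memory, we find the exact threshold for a uniform local linear rate. It is asymptotic to $2(1-\beta)/\kappa^2$. Hence, for $\kappa\ge2$, there are forcing terms for which full steps always converge locally linearly while monotone backtracking can be arbitrarily slow. The lower bounds use the freedom left by the forcing condition and do not concern a particular inner solver.

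*MSC:* 65H10; 49J52; 49M15; 65K05; 90C30

*Keywords:* Semismooth equation; Inexact generalized Newton method; Forcing term; Nonmonotone backtracking; Lower bound

## 1. Introduction

This paper concerns the accuracy with which the Newton equations must be solved when one computes a solution of

$$H(x)=0,\qquad x\in\Omega=\{x\mid l\le x\le u\}.\tag{1.1}$$

Here $H:\mathbb R^n\to\mathbb R^n$, $n\ge2$, is semismooth, and the box $\Omega$, which may be unbounded, has interior points. Such systems arise from complementarity problems and variational inequalities. An inexact generalized Newton method picks a generalized Jacobian $V_k$ at $x_k$, accepts any direction $s_k$ with

$$\|H(x_k)+V_ks_k\|\le\eta_k\|H(x_k)\|,\tag{1.2}$$

and moves to $x_k+\lambda_ks_k$. The step length is usually obtained from the merit function $h(x)=\frac12\|H(x)\|^2$.

For smooth systems with a nonsingular Jacobian at the solution, Dembo, Eisenstat and Steihaug [5] showed that every bound $\eta_k\le\eta<1$ gives local linear convergence, whatever the condition number. Eisenstat and Walker [7] gave globally convergent versions. Newton's method was extended to semismooth systems in [14,15]. Martínez and Qi [12] proved local linear convergence of its inexact version for sufficiently small $\eta$; see also [8, Theorem 7.5.5]. For full steps, de Oliveira and Ferreira [6] gave an explicit sufficient bound on $\eta$, which has the form of a reciprocal condition number.

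Zhu [18] combined (1.2) with affine scaling and the nonmonotone line search of Grippo, Lampariello and Lucidi [9]. Following Ulbrich [16], the global analysis in [18] works with a continuously differentiable $h$. It allows any $\eta_k\le\eta<1$ and assumes $\operatorname{cond}(V_k)\le\kappa$. The local rates in [18], however, require $\eta_k\to0$. One might hope that a smooth merit function and a line search together give a linear rate, or at least some rate, for every fixed $\eta<1$.

In this paper we show that they do not, and we find where the failure begins. Put

$$\eta_S(\kappa)=\frac{2}{\kappa+\kappa^{-1}},\qquad \eta_B(\kappa,\beta)=\frac{2(1-\beta)}{\sqrt{4(1-\beta)^2+(\kappa^2-\kappa^{-2})^2}},\tag{1.3}$$

where $\beta\in(0,\frac12)$ is the Armijo constant. Consider an interior solution at which the B-subdifferential has condition numbers at most $\kappa>1$.

The number $\eta_S$ is the threshold for arbitrary step lengths. Below it, a small constant step gives local q-linear convergence (Theorem 4.1). Above it, for $n\ge3$, there are a system and a fixed field of directions satisfying (1.2) along which convergence is slower than any rate prescribed in advance (Theorem 3.5). This holds from every starting point other than the solution. It also holds for all real step lengths, even if they are chosen with full knowledge of the problem. The system is $C^\infty$ away from its solution, and backtracking does converge on it.

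The smaller number $\eta_B$ is the threshold for backtracking with any finite memory. Below it there is a uniform local r-linear rate (Theorem 4.2). Above it, a run on a suitable planar system can stall for any prescribed number of iterations arbitrarily close to the solution. For the monotone rule, a single run can be arbitrarily slow (Theorem 4.4).

We know of no earlier lower bounds of either kind, but several ingredients are classical. Lemma 2.1 is a variant of the Wielandt inequality [1,11]. Zigzagging across a kink goes back to Wolfe's example for steepest descent [17]. Changing derivatives near finitely many computed points is a resisting-oracle device [13], used in nonsmooth optimization in [10]. The passage from bounded step lengths to an r-linear nonmonotone rate follows Dai [4]. For a different method, Chen [2] recently constructed nonsmooth functions on which BFGS converges linearly with factors tending to one.

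Section 2 states the algorithm and a matrix inequality. Section 3 proves the lower bound for arbitrary step lengths. Section 4 proves the local rates and the lower bound for backtracking. Section 5 applies the results to [18] and to complementarity problems.

*Notations:* Norms are Euclidean or spectral, $\operatorname{cond}(V)=\|V\|\|V^{-1}\|$, and $e_1$ is the first unit vector. We write $H'$ for the Jacobian, $\partial_BH$ for the B-subdifferential and $\partial H$ for its convex hull. We put

$$c=\tfrac12(\kappa+\kappa^{-1}),\qquad d=\tfrac12(\kappa-\kappa^{-1}),$$

and $\bar c,\bar d$ denote the same expressions in $\bar\kappa$. Thus $c^2-d^2=1$, $\eta_S=1/c$ and $\eta_B=(1-\beta)/\sqrt{(1-\beta)^2+4c^2d^2}$.

## 2. Algorithm

A locally Lipschitz map $H$ is *semismooth* at $x^*$ if it is directionally differentiable there and

$$\sup_{V\in\partial H(x)}\|H(x)-H(x^*)-V(x-x^*)\|=o(\|x-x^*\|).\tag{2.1}$$

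It is *strongly semismooth* at $x^*$ if the right side can be replaced by $O(\|x-x^*\|^2)$. Given $\eta\in(0,1)$ and $V\in\partial_BH(x)$, we call $s$ *admissible* at $x$ if $\|H(x)+Vs\|\le\eta\|H(x)\|$. In that case

$$-2(1+\eta)h(x)\le H(x)^TVs\le-2(1-\eta)h(x).\tag{2.2}$$

Both thresholds come from the matrices

$$T(a,b)=\begin{pmatrix}1&a\\0&b\end{pmatrix},\qquad b>0.$$

Since $(1+a^2+b^2)/b=\operatorname{cond}T+1/\operatorname{cond}T$, we have

$$\operatorname{cond}T(a,b)\le\kappa\iff a^2+(b-c)^2\le d^2.\tag{2.3}$$

For $x\ne0$ write $s=tx+s^\perp$ with $s^\perp\perp x$, and define

$$P(x,s)=t+d\,\|s^\perp\|/\|x\|.$$

**Lemma 2.1.** *Let $\operatorname{cond}(V)\le\kappa$ and $x\ne0$. Then, for every $s$,*

$$\langle Vx,Vs\rangle\le\|Vx\|^2P(x,s).\tag{2.4}$$

*If moreover $\|V(x+s)\|\le\eta\|Vx\|$, then for $\lambda\in[0,1]$ and $\beta\in(0,1)$,*

$$\|x+\lambda s\|\le q(\lambda)\|x\|,\qquad q(\lambda)=\sqrt{(1-\lambda)^2+\lambda^2\eta^2d^2}+\lambda\eta c,\tag{2.5}$$

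$$P(x,s)-\beta\frac{\langle Vx,Vs\rangle}{\|Vx\|^2}\le\eta\sqrt{(1-\beta)^2+4c^2d^2}-(1-\beta).\tag{2.6}$$

**Proof.** Restricting $V$ to a plane containing $x$ and $s$ does not increase its condition number. After scaling and orthogonal changes of coordinates in the plane and its image, we may take $x=e_1$, $s=(s_1,s_2)$ with $s_2\ge0$, and $V=T(a,b)$ satisfying (2.3). Then $|a|\le d$, which gives (2.4).

Let $y=x+s$ and $S=yy^T-\eta^2e_1e_1^T$. Since $\det S=-\eta^2y_2^2$, the eigenvalues of $S$ are $\mu_+\ge0\ge-\mu_-$ with $\sqrt{\mu_+\mu_-}=\eta y_2$. For the corresponding unit eigenvectors $f_\pm$,

$$0\ge\|Vy\|^2-\eta^2\|Ve_1\|^2=\mu_+\|Vf_+\|^2-\mu_-\|Vf_-\|^2.$$

Thus $\mu_+\le\kappa^2\mu_-$. It follows that

$$\|y\|^2-\eta^2=\mu_+-\mu_-\le(\kappa-\kappa^{-1})\sqrt{\mu_+\mu_-}=2d\eta y_2,$$

that is, $\|(y_1,y_2-\eta d)\|\le\eta c$. Now (2.5) follows from $x+\lambda s=(1-\lambda,\lambda\eta d)+\lambda(y_1,y_2-\eta d)$.

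Finally let $r=Vy=(1+s_1+as_2,\,bs_2)$, so that $\|r\|\le\eta$ and $r_2\ge0$. The left side of (2.6) equals

$$(1-\beta)(r_1-1)+\frac{d-a}{b}\,r_2.\tag{2.7}$$

We have $\sqrt{1+4c^2d^2}=c^2+d^2$. On the disc (2.3) this gives $a+2cd\,b\ge2c^2d-d(c^2+d^2)=d$. Hence $(d-a)/b\le2cd$, and the Cauchy–Schwarz inequality yields (2.6). □

### 2.1. The nonmonotone backtracking algorithm

Fix $\eta,\omega\in(0,1)$, $\beta\in(0,\frac12)$, an integer $M\ge0$ and $x_0\in\operatorname{int}\Omega$. For $k=0,1,\dots$, while $H(x_k)\ne0$, do the following.

1. Choose $V_k\in\partial_BH(x_k)$ and an admissible direction $s_k$.
2. Put $R_k=\max\{h(x_{k-j})\mid 0\le j\le\min(k,M)\}$. Let $\lambda_k$ be the first of $1,\omega,\omega^2,\dots$ for which the trial point $x_k+\lambda_ks_k$ lies in $\Omega$ and

$$h(x_k+\lambda_ks_k)\le R_k+\beta\lambda_kH(x_k)^TV_ks_k.\tag{2.8}$$

3. Set $x_{k+1}=x_k+\lambda_ks_k$, shortening the step slightly if this point is on the boundary of $\Omega$.

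A sequence produced in this way is called a *run*. If no step is shortened, (2.2) shows that $R_k$ is nonincreasing and $h(x_k)\le h(x_0)$.

**Remark 1.** This is Algorithm 2.3 of [18] with $\eta_k\equiv\eta$ and the longest memory allowed there. In [18] the direction is written as $s_k=D_k^{-1}\widehat s_k$, with an invertible scaling matrix $D_k$. This does not change the set of admissible directions.

**Remark 2.** In [18] one may take $V_k\in\partial H(x_k)$. The systems in our lower bounds are smooth at every iterate, so this makes no difference to them.

## 3. Convergence analysis

Our lower bounds hold within a very regular class. A continuous map $H:\mathbb R^n\to\mathbb R^n$ with $H(0)=0$ is a *$\kappa$-test map* if it satisfies the following two assumptions.

**Assumption T1.** $H$ is $C^\infty$ on $\mathbb R^n\setminus\{0\}$ and strongly semismooth at $0$.

**Assumption T2.** The Jacobians $H'(x)$, $x\ne0$, lie in a compact convex set $\mathcal K$ of nonsingular matrices with condition numbers at most $\kappa$.

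We first record that backtracking always converges on such maps. The argument is standard; compare [9,18].

**Lemma 3.1.** *Let $H$ be a $\kappa$-test map. Then $H$ is globally Lipschitz, $\partial H(x)\subset\mathcal K$ for all $x$, $\|H(x)\|\ge\zeta\|x\|$ for some $\zeta>0$, and $h$ is $C^1$. If $\Omega=\mathbb R^n$, every run reaches $0$ or converges to $0$, for every $\eta<1$.*

**Proof.** The first two claims follow from T2. The third follows from $H(x)=\big(\int_0^1H'(tx)\,dt\big)x$, where the matrix lies in $\mathcal K$. At the origin, $h(x)=O(\|x\|^2)$ and $\nabla h(x)=H'(x)^TH(x)\to0$, so $h$ is $C^1$.

A run is bounded and has $\|s_k\|=O(\|H(x_k)\|)$. Hence $h(x_{k+1})\le Ah(x_k)$ for some constant $A$. Fix $\epsilon>0$. By (2.2) and the uniform continuity of $\nabla h$ on bounded sets, $\lambda_k$ is bounded away from zero at the indices with $h(x_k)\ge\epsilon$. So there is $\mu>0$ with $h(x_{k+1})\le\max\{A\epsilon,R_k-\mu\}$ for all $k$. The same bound then holds for $R_{k+M+1}$, and therefore $\lim R_k\le A\epsilon$. □

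Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$. For $a,b>0$ let

$$G_{a,b}(x)=(\xi+a\|z\|,\ bz).$$

We smooth this map in a thin tube around the axis $z=0$. Fix a convex $C^\infty$ function $\sigma$ on $[0,\infty)$ that is constant near $0$ and equals $t$ for $t\ge1$. Then $\sigma'(t)$, $\sigma(t)-t$ and $\sigma(t)-t\sigma'(t)$ all lie in $[0,1]$.

An *$\varepsilon$-width* is a continuous even function $\varphi$ with $\varphi(0)=0$ that is positive and $C^\infty$ elsewhere and satisfies

$$0\le\varphi'(\xi)\le\varepsilon\min\{\xi,1\}\qquad(\xi>0).$$

Every positive nondecreasing function $\bar\varphi$ on $(0,\infty)$ lies above some $\varepsilon$-width. To obtain one, integrate from $0$ a positive smooth function lying below $\min\{\varepsilon t,\varepsilon,e^{-t}\bar\varphi(t)\}$. Given a width, define

$$F_{a,b,\varphi}(x)=(\xi+a\psi(x),\ bz),\qquad\psi(x)=\varphi(\xi)\,\sigma\big(\|z\|/\varphi(\xi)\big),\qquad\psi(0,z)=\|z\|.$$

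**Lemma 3.2.** *Let $\operatorname{cond}T(a,b)\le\bar\kappa<\kappa$ and let $\varepsilon$ be sufficiently small. For every $\varepsilon$-width $\varphi$, the map $F=F_{a,b,\varphi}$ is a $\kappa$-test map. It agrees with $G=G_{a,b}$, together with its Jacobian, at the nonzero points with $\|z\|\ge\varphi(\xi)$. For $x\ne0$, the matrix $F'(x)$ is within $a\varepsilon$ of*

$$\mathcal M=\left\{\begin{pmatrix}1&p^T\\0&bI\end{pmatrix}\ \Big|\ \|p\|\le a\right\},$$

*and*

$$\max\{\|F(x)-G(x)\|,\ \|F(x)-F'(x)x\|\}\le a\varepsilon\min\{\|x\|,\|x\|^2\}.\tag{3.1}$$

**Proof.** The agreement with $G$ follows from the choice of $\sigma$. So does smoothness away from $0$, since $\psi=\|z\|$ near any point $(0,z)$ with $z\ne0$. With $t=\|z\|/\varphi$ we have

$$\partial_\xi\psi=\varphi'(\sigma-t\sigma'),\qquad\|\nabla_z\psi\|=\sigma',\qquad\psi-x^T\nabla\psi=(\varphi-\xi\varphi')(\sigma-t\sigma'),$$

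and $0\le\psi-\|z\|\le\varphi$. Both $\varphi$ and $\xi\varphi'$ lie between $0$ and $\varepsilon\min\{|\xi|,\xi^2\}$. This proves the claim about $\mathcal M$ and (3.1). Since $G$ is positively homogeneous, (3.1) gives T1.

The singular values of a matrix in $\mathcal M$ are those of $T(\|p\|,b)$ and, if $n\ge3$, the number $b$, which lies between them. By (2.3) its condition number is at most $\bar\kappa$. As $\mathcal M$ is compact and convex, a small closed neighbourhood of it serves as $\mathcal K$. □

For the rest of this section let $n\ge3$, $\kappa>1$ and $\eta_S(\kappa)<\eta<1$. Choose $\bar\kappa\in(1,\kappa)$ with $1/\bar c<\eta$, and put

$$b=1/\bar c,\qquad a=\sqrt{1-b^2}.$$

Then $a^2+(b-\bar c)^2=\bar d^{\,2}$, so $\operatorname{cond}T(a,b)\le\bar\kappa$. Choose $\nu\in(0,b^2/10]$ with $b^2(1+\nu^2)\le\eta^2$. Choose an integer $m\ge2\pi/\nu$, and $\varepsilon\le\nu$ small enough for Lemma 3.2. Put

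$$\tau=2^{-m-2}\nu,\qquad\gamma=\nu/3.$$

Let $H=F_{a,b,\varphi}$, where the $\varepsilon$-width $\varphi$ will be chosen last. None of the constants above depends on $\varphi$.

We measure progress by

$$N(x)=\max_{0\le i\le m}2^{-i}\big(\xi\cos\theta_i+\|z\|\sin\theta_i\big),\qquad\theta_i=i\pi/m.$$

If $\theta\in[0,\pi]$ is the angle between $x$ and $e_1$, the $i$th term equals $2^{-i}\|x\|\cos(\theta-\theta_i)$. Thus $N$ is 1-Lipschitz, $N(x)\ge\xi$, and

$$2^{-m-1}\|x\|\le N(x)\le\|x\|.\tag{3.2}$$

Let $\rho(x)$ be the distance from $x$ to the half-axis $\{(\xi,0)\mid\xi\ge0\}$.

For $x\ne0$ let $\hat z=z/\|z\|$, or any unit vector if $z=0$. Since $n\ge3$, there is a unit vector $e$ orthogonal to $e_1$ and to $(0,\hat z)$, and hence to $x$. We define $s(x)$ according to the type of $x$.

*Type I: $N(x)=\xi$ and $\|z\|\ge\varphi(\xi)$.* Put

$$s(x)=(\|z\|+a\xi)\big(-(0,\hat z)+\nu e\big).$$

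*Type II: $N(x)>\xi$.* Take an index $i\ge1$ attaining the maximum in $N(x)$, let $g=(\cos\theta_i,\hat z\sin\theta_i)$, and put

$$s(x)=-x+\langle g,x\rangle g+\nu\|x\|e.$$

*Type III: $N(x)=\xi$ and $\|z\|<\varphi(\xi)$.* Put

$$s(x)=-x+\nu\|x\|e.$$

The next lemma shows that $N$ can decrease only at points of type III, which lie in the tube. It also shows that the component along $e$ keeps every line search from approaching the tube quickly.

**Lemma 3.3.** *The direction $s(x)$ is admissible at every $x\ne0$. For every $\lambda\in\mathbb R$, the point $x^+=x+\lambda s(x)$ satisfies*

$$N(x^+)\ge N(x)\ \text{ for types I and II},\qquad N(x^+)\ge\tau N(x)\ \text{ for type III},\tag{3.3}$$

$$\rho(x^+)\ge\gamma\max\{\rho(x),\|x^+-x\|\}.\tag{3.4}$$

**Proof.** Let $x$ be of type I and put $p=\|z\|+a\xi$. Here $\xi>0$, and $H,H'$ coincide with $G_{a,b},G_{a,b}'$ at $x$. Using $a^2+b^2=1$, we obtain

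$$H(x)+H'(x)s=(b^2\xi,\,-ab\xi\hat z)+b\nu p\,e,\qquad\|H(x)\|^2=p^2+b^2\xi^2.$$

The squared residual is $b^2(\xi^2+\nu^2p^2)$. Since $\|H(x)\|\ge\max\{\xi,p\}$, it is at most $\eta^2\|H(x)\|^2$. The step leaves $\xi$ unchanged, so $N(x^+)\ge\xi=N(x)$.

Let $x$ be of type II. Comparing the terms $i$ and $i-1$ gives

$$\cos(\theta-\theta_i)\ge2\cos(\theta-\theta_{i-1})\ge2\cos(\theta-\theta_i)-2\pi/m.$$

Hence $0<\langle g,x\rangle\le\nu\|x\|$ and $\|x+s\|\le2\nu\|x\|$. Since $\sin\theta_i\ge0$, we have $N(y)\ge2^{-i}\langle g,y\rangle$ for all $y$, with equality at $y=x$. Also $\langle g,s\rangle=0$. Therefore $N(x^+)\ge N(x)$.

Let $x$ be of type III. Then $\|x+s\|=\nu\|x\|$ and

$$\|x^+\|^2=\big((1-\lambda)^2+\lambda^2\nu^2\big)\|x\|^2\ge\nu^2\|x\|^2/4.$$

With (3.2) this proves (3.3).

It remains to check admissibility for types II and III. The matrix $T(a,b)$ has Frobenius norm $\sqrt2$ and determinant $b$. By Lemma 3.2, $\|H'(x)\|\le2$ and $\|H(x)\|\ge(b/\sqrt2-\nu)\|x\|\ge b\|x\|/2$. Hence

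$$\|H(x)+H'(x)s\|\le\|H(x)-H'(x)x\|+2\|x+s\|\le5\nu\|x\|\le b\|H(x)\|\le\eta\|H(x)\|.$$

For all three types, $\langle e,s\rangle\ge\nu\|s\|/2$. As $e$ is orthogonal to $x$ and to the axis,

$$\rho(x^+)\ge|\langle e,x^+\rangle|\ge\tfrac\nu2\|x^+-x\|.$$

Consequently $\rho(x)\le\rho(x^+)+\|x^+-x\|\le(3/\nu)\rho(x^+)$, and (3.4) follows. □

**Lemma 3.4.** *Let $x_0\ne0$ and $x_{k+1}=x_k+\lambda_ks(x_k)$ with arbitrary real $\lambda_k$. Put $N_k=N(x_k)$. Then all $N_k$ are positive. If $i<k$ and $N_k<N_i$, then*

$$N_i\le N_k/\tau+\gamma^{-(k-i)}\varphi(N_k/\tau).\tag{3.5}$$

**Proof.** Positivity follows from (3.3). Also by (3.3), one of $x_i,\dots,x_{k-1}$ is of type III. Let $x_j$ be the last such point. Then

$$N_j\le N_k/\tau,\qquad\rho(x_j)<\varphi(N_j)\le\varphi(N_k/\tau).$$

Iterating (3.4) gives $\|x_{t+1}-x_t\|\le\gamma^{-(j-t)}\rho(x_j)$ for $i\le t<j$. Since $\gamma\le\frac12$ and $j<k$, summation yields

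$$N_i-N_j\le\|x_i-x_j\|\le\gamma^{-(k-i)}\rho(x_j).$$

This proves (3.5). □

We can now prove the main lower bound.

**Theorem 3.5.** *Let $n\ge3$, $\kappa>1$ and $\eta_S(\kappa)<\eta<1$, and let $\alpha_k>0$ tend to zero. There are a $\kappa$-test map $H$ on $\mathbb R^n$ and an admissible direction $s(x)$ at every $x\ne0$ with the following property. For each $r>0$ there is $k_0$ such that every sequence with*

$$\|x_0\|\ge r,\qquad x_{k+1}=x_k+\lambda_ks(x_k),\qquad\lambda_k\in\mathbb R,$$

*satisfies $\|x_k\|>\alpha_k$ for all $k\ge k_0$.*

**Proof.** For $\xi>0$ let $\bar\varphi(\xi)$ be the minimum of $1$ and the finitely many numbers $\gamma^k/k$ with $k\ge1$ and $\alpha_k\ge\tau\xi$. This function is positive and nondecreasing. Choose an $\varepsilon$-width $\varphi\le\bar\varphi$. Then $\varphi(\alpha_k/\tau)\le\gamma^k/k$ for all $k\ge1$.

Choose $k_0$ so that $\alpha_k/\tau+1/k<2^{-m-1}r$ for $k\ge k_0$. Suppose that $\|x_k\|\le\alpha_k$ for such a $k$. By (3.2), $N_k\le\alpha_k<N_0$. Then (3.5) gives

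$$2^{-m-1}r\le N_0\le\alpha_k/\tau+1/k,$$

a contradiction. □

The theorem covers exact line searches, nonmonotone rules, extrapolation, and steps shortened to stay inside any box. Linear convergence is already lost on a semialgebraic system.

**Corollary 3.6.** *Let $n,\kappa,\eta$ be as in Theorem 3.5. There is a semialgebraic map satisfying T1 and T2, with $C^2$ in place of $C^\infty$, and there are admissible directions $s(x)$ and a constant $C$, such that every sequence in Lemma 3.4 has $\|x_k\|\ge\exp(-C\sqrt k)$ for all large $k$.*

**Proof.** Take $\sigma$ to be $C^2$ and piecewise polynomial, and let $\varphi(\xi)=\varepsilon\xi^2/(2+2|\xi|)$. Lemmas 3.2–3.4 are unchanged apart from the order of smoothness, and $\varphi(\xi)\le\xi^2$. If $i<k$, $N_i>t$ and $N_k\le\tau t/2$, then (3.5) gives $\gamma^{-(k-i)}>2/t$.

Let $t_j=(\tau^2/2)^j$, and let $k_j\le\infty$ be the first index with $N_k\le t_j$. If $t_j<N_0$ and $k_j$ is finite, then $N_{k_j}>\tau t_j$ by (3.3). Taking $t=\tau t_j$ shows that $k_{j+1}-k_j\ge\mu j$, where $\mu=\ln(2/\tau^2)/\ln(1/\gamma)$. Thus $k_j\ge\mu j^2/4$ for large $j$. Since $\|x_k\|>t_j$ for $k<k_j$, the claim follows. □

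## 4. The local convergence

We now show that $\eta_S$ is sharp and determine the threshold for backtracking. The positive results need no smoothness of $h$.

**Assumption L.** The point $x^*\in\operatorname{int}\Omega$ solves (1.1), $H$ is semismooth at $x^*$, and every $V\in\partial_BH(x^*)$ is nonsingular with $\operatorname{cond}(V)\le\kappa$.

In the proofs we take $x^*=0$. Let $\kappa'>\kappa$ and $\eta'\in(\eta,1)$. The map $\partial_BH$ is upper semicontinuous with compact values. Hence, for $x$ near $0$, all $V\in\partial_BH(x)$ and their inverses are uniformly bounded. By (2.1), $H(x)=Vx+o(\|Vx\|)$. So on a small ball there are $\zeta,\zeta'>0$ such that, for every admissible $s$,

$$\operatorname{cond}(V)\le\kappa',\qquad\|V(x+s)\|\le\eta'\|Vx\|,\qquad\zeta\|x\|\le\|H(x)\|\le\zeta'\|x\|.\tag{4.1}$$

In particular, $\|x+\lambda s\|\le\kappa'\|x\|$ for $\lambda\in[0,1]$, and $\|s\|\le(1+\kappa')\|x\|$.

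**Theorem 4.1.** *Let Assumption L hold and let $\eta<\eta_S(\kappa)$. Let $\lambda\in(0,1]$ satisfy*

$$\lambda(1-\eta^2)<2(1-\eta c).\tag{4.2}$$

*Then the number $q(\lambda)$ in (2.5) is less than $1$. For every $q'\in(q(\lambda),1)$ there is a ball about $x^*$ in $\operatorname{int}\Omega$ such that every sequence $x_{k+1}=x_k+\lambda s_k$ started in it, with admissible $s_k$, satisfies*

$$\|x_{k+1}-x^*\|\le q'\|x_k-x^*\|.$$

**Proof.** We have $\lambda\eta c<1$. So $q(\lambda)<1$ is equivalent to $(1-\lambda)^2+\lambda^2\eta^2d^2<(1-\lambda\eta c)^2$, which is (4.2). Apply (2.5) and (4.1) with $\eta',\kappa'$ close enough to $\eta,\kappa$. □

For $\lambda=1$ we have $q(1)=\eta\kappa$, which is essentially the known full-step estimate [6,12]. Damping extends the range from $\eta<1/\kappa$ to $\eta<\eta_S(\kappa)$. By Theorem 3.5, no step length rule extends it beyond $\eta_S(\kappa)$.

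**Theorem 4.2.** *Let Assumption L hold and let $\eta<\eta_B(\kappa,\beta)$. There are a neighbourhood of $x^*$ and constants $C$ and $\vartheta\in(0,1)$ such that every run started in this neighbourhood is well defined and satisfies*

$$\|x_k-x^*\|\le C\vartheta^k\|x_0-x^*\|.$$

*The step lengths have a positive lower bound that depends only on $\eta,\kappa,\beta,\omega$.*

**Proof.** Choose $\eta',\kappa'$ so that the right side of (2.6), formed with these values, equals some $-4\delta<0$. We form $P$ with $\kappa'$ as well. Let $s$ be admissible at a small $x\ne0$, and put $\Delta=H(x)^TVs/\|H(x)\|^2\in(-2,0)$. By (2.1), $\Delta$ differs from $\langle Vx,Vs\rangle/\|Vx\|^2$ by $o(1)$ as $x\to0$. Hence, near $0$,

$$P(x,s)\le\beta\Delta-3\delta.$$

The function $P$ is continuous and is invariant under simultaneous scalings and orthogonal transformations of its arguments. Also $\|s\|\le(1+\kappa')\|x\|$. So there is $\lambda_0\in(0,\delta/4]$, depending only on $\kappa'$ and $\delta$, such that every $y=x+ts$ with $0\le t\le\lambda_0$ satisfies

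$$\|y-x\|\le\|x\|/2,\qquad P(y,s)\le\beta\Delta-2\delta.$$

For $U\in\partial_BH(y)$, (2.1) and (2.4) now give, when $x$ is small,

$$\frac{H(y)^TUs}{\|H(y)\|^2}\le P(y,s)+o(1)\le\beta\Delta-\delta.$$

By convexity, this bound extends to $U\in\partial H(y)$.

The function $t\mapsto H(x+ts)$ is Lipschitz. For almost all $t$ its derivative is $Us$ for some $U\in\partial H(x+ts)$; this follows from the mean value theorem $H(y')-H(y)\in\operatorname{conv}\big(\partial H([y,y'])(y'-y)\big)$ [3, Proposition 2.6.5] and upper semicontinuity. Integrating, and using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain for $\lambda\le\lambda_0$

$$\frac{h(x+\lambda s)}{h(x)}\le e^{2\lambda(\beta\Delta-\delta)}\le1+2\lambda\beta\Delta-2\lambda\delta+8\lambda^2\le1+2\lambda\beta\Delta.$$

This implies (2.8). All trial points are interior when $x$ is small. Hence $\lambda_k\ge\omega\lambda_0$ as long as $x_k$ is near $0$.

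We have $\|x_{k+1}\|\le\kappa'\|x_k\|$ and $h(x_{k+1})\le h(x_0)$. With (4.1), induction gives $\|x_k\|\le(\zeta'/\zeta)\|x_0\|$, so the run stays near $0$ if $x_0$ is small. Put $A=(\kappa'\zeta'/\zeta)^2$ and $\mu=2\beta(1-\eta)\omega\lambda_0$. Then

$$h(x_{k+1})\le Ah(x_k),\qquad h(x_{k+1})\le R_k-\mu h(x_k).$$

Thus $h(x_{k+1})\le\vartheta_0R_k$ with $\vartheta_0=A/(A+\mu)$. By induction $h(x_k)\le\vartheta_0^{k/(M+1)}h(x_0)$, and (4.1) completes the proof. □

For the converse let $n=2$, $\kappa>1$ and $\eta_B(\kappa,\beta)<\eta<1$. Choose $\bar\kappa\in(1,\kappa)$ and $\bar\eta$ with $\eta_B(\bar\kappa,\beta)<\bar\eta<\eta$. Put

$$G=G_{\bar d,\bar c},\qquad(a,b)=\frac{(\bar d,\bar c)}{\bar c^{\,2}+\bar d^{\,2}}.$$

Direct calculation gives $a^2+(b-\bar c)^2=\bar d^{\,2}$ and $(\bar d+a)/b=2\bar c\bar d$.

For $x=(\xi,z)$ with $\xi>0$ and $z\ne0$, let $\varsigma=\operatorname{sgn}z$. Let $W(x)$ be the matrix with second column $(\varsigma a,b)^T$ and $W(x)x=G(x)$. It is invariant under positive scaling of $x$, and $W(x)-T(\varsigma a,b)\to0$ as $x\to e_1$.

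A *model run* is a finite initial piece of a run on $G$ with $\Omega=\mathbb R^2$, except that $W(x_k)$ is used in place of $V_k$. We first construct model runs that stall. We then turn them into true runs on a test map.

**Lemma 4.3.** *For every $\delta>0$ and every integer $K\ge1$ there is a model run $x_0,\dots,x_K$ that stays within distance $\delta$ of $e_1$. Its iterates and trial points have $z\ne0$. They lie in a compact subset of $\{\xi>0\}$ that does not depend on $\delta$ or $K$.*

**Proof.** Let $S=\sqrt{(1-\beta)^2+4\bar c^{\,2}\bar d^{\,2}}$ and $r=\bar\eta\,(1-\beta,\,2\bar c\bar d)/S$. Define

$$\bar s_2=r_2/b>0,\qquad\bar s_1=r_1-1+a\bar s_2>-1.$$

As in (2.7),

$$\bar s_1+\bar d\bar s_2-\beta(r_1-1)=\bar\eta S-(1-\beta)=:2\mu>0.\tag{4.3}$$

At $x=(\xi,z)$ we use a direction $s=(\bar s_1,-\varsigma s_2)$, with $s_2$ close to $\bar s_2$. As $x\to e_1$ and $s_2\to\bar s_2$,

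$$\|G(x)+W(x)s\|\to\bar\eta,\qquad G(x)^TW(x)s\to r_1-1<0,$$

$$G(x)^TG'(x)s\to\bar s_1-\bar d\bar s_2<r_1-1<\beta(r_1-1).$$

Hence there is $\delta_0>0$ with the following properties whenever $\|x-e_1\|$ and $|s_2-\bar s_2|$ are at most $\delta_0$ and $z\ne0$. The direction is admissible for $W(x)$, and backtracking terminates. Since $\bar s_1>-1$, all trial points lie in a fixed compact subset of $\{\xi>0\}$. We choose $s_2$ different from the countably many numbers $|z|\omega^{-i}$, so that no trial point has $z=0$.

Let $x_0$ also be within $\delta_0$ of $e_1$, and put $L=\|G(x_0)\|$. Suppose that $x^+=x+\lambda s$ is accepted at the iterate $x$. The reference value is at most $L^2/2$, so (2.8) gives

$$\|G(x^+)\|\le L+\beta\lambda\,G(x)^TW(x)s/L.$$

The first component of $G$ gives

$$\|G(x^+)\|\ge\xi+\lambda\bar s_1+\bar d(\lambda s_2-|z|).$$

Combining these with (4.3), and decreasing $\delta_0$ if necessary, we obtain

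$$\mu\lambda\le L-\xi+\bar d|z|.$$

The right side is at most a constant times $\|x_0-e_1\|+\|x-e_1\|$. Thus $t_k=\|x_k-e_1\|$ satisfies $t_{k+1}\le A(t_0+t_k)$ for a constant $A\ge1$, as long as $t_k\le\delta_0$. Hence $t_k\le(2A)^kt_0$. It suffices to start from $x_0=(1,z_0)$ with $0<(2A)^Kz_0\le\min\{\delta,\delta_0\}$. □

**Theorem 4.4.** *Fix $\kappa>1$ and the parameters $\beta,\omega,M$. Let $\eta_B(\kappa,\beta)<\eta<1$ and $\Omega=\mathbb R^2$.*

(a) *For any positive integers $K_1,K_2,\dots$ there are a $\kappa$-test map and runs $\{x_k^j\}_k$, $j\ge1$, with $0\ne x_0^j\to0$ and*

$$\|x_k^j-x_0^j\|\le\|x_0^j\|/j\qquad(0\le k\le K_j).$$

(b) *If $M=0$ and $\alpha_k>0$ tends to zero, there are a $\kappa$-test map and a single run with $\|x_k\|>\alpha_k$ for all large $k$.*

**Proof.** Let $\mathcal D$ be the set of matrices $T(a',b')$, $b'>0$, with condition number at most $\bar\kappa$. By (2.3) it is compact and convex. Choose $\varepsilon>0$ so that all matrices in its closed $2\varepsilon$-neighbourhood $\mathcal K$ have condition number at most $\kappa$. Fix $\nu\in(0,1)$; it will be taken small in part (b).

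For each $j$ take a model run from Lemma 4.3 with $K=K_j$. Take $\delta\le1/(2j)$ so small that $W$ is within $\varepsilon$ of $\mathcal D$ at its iterates. Multiply this run by $\nu^j$. By homogeneity the result is again a model run, and it satisfies the inequality in (a).

Let $\mathcal I$ be the set of iterates of all these runs, and let $\mathcal T\supset\mathcal I$ also contain their trial points. The set $\mathcal T$ accumulates only at $0$, and only finitely many of its points have $\xi\ge t$ for any $t>0$. Hence

$$\bar\varphi(t)=\tfrac12\min\big(\{1\}\cup\{|z|\mid(\xi,z)\in\mathcal T,\ \xi\ge t\}\big)$$

is positive and nondecreasing. By Lemma 3.2, a suitable width $\varphi\le\bar\varphi$ gives a test map $F=F_{\bar d,\bar c,\varphi}$ whose Jacobians are within $\varepsilon$ of $\mathcal D$. It equals $G$ near every point of $\mathcal T$.

Around the points $p\in\mathcal I$ choose disjoint closed balls of radii $r_p\le\min\{\|p\|^2,\|p\|/2\}$. We take them so small that each contains no other point of $\mathcal T$, and that $F=G$ is linear on each. Put $E_p=W(p)-G'(p)$. These matrices are uniformly bounded, and $E_pp=0$.

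Choose a $C^\infty$ function $\chi_p$ with values in $[0,1]$, supported in the ball and equal to $1$ near $p$, such that

$$\|E_p\|\,\|\nabla\chi_p(x)\|\,\|x-p\|\le\min\{\varepsilon,\|p\|\}.$$

For example, take $\chi_p(x)=\chi\big(\Lambda^{-1}\ln(r_p/\|x-p\|)\big)$ with $\Lambda$ large, where $\chi$ rises smoothly from $0$ to $1$ on $[1,2]$. Define

$$H(x)=F(x)+\sum_{p\in\mathcal I}\chi_p(x)E_p(x-p).$$

The sum is locally finite away from $0$. On the ball about $p$,

$$H'(x)=(1-\chi_p)G'(p)+\chi_pW(p)+E_p(x-p)\nabla\chi_p(x)^T\in\mathcal K.$$

Since $E_px=E_p(x-p)$, both $H(x)-F(x)$ and $(H'(x)-F'(x))x$ are $O(\|x\|^2)$, uniformly in $p$. So $H$ is a $\kappa$-test map. Moreover $H=G$ on $\mathcal T$ and $H'=W$ on $\mathcal I$. Every model run is therefore the beginning of a true run on $H$. This proves (a).

For (b), join the last point $x$ of the $j$th model run to the first point $y$ of the next one by the direction $s=y-x$. We have $\|y\|\le4\nu\|x\|$ and $H(x)+H'(x)s=W(x)y$. Hence this residual and $H(y)$ both have norm at most $C\nu\|H(x)\|$, where $C$ is independent of $j$, $\nu$ and the numbers $K_j$. Choose $\nu$ so that

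$$C\nu\le\eta,\qquad C^2\nu^2\le1-2\beta(1+C\nu).$$

Then $s$ is admissible and (2.8) accepts the full step. As $M=0$, the pieces join to form one run.

Choose $K_j$ so that $\alpha_k<\nu^{j+1}/2$ for $k\ge K_j$. An iterate $x_k$ in piece $j+1$ has $k>K_j$ and $\|x_k\|\ge\nu^{j+1}/2>\alpha_k$. □

Taking $K_j=j$ in (a) rules out every estimate $\|x_k\|\le\alpha_k\|x_0\|$ with $\alpha_k\to0$ on every neighbourhood of the solution. So the threshold in Theorem 4.2 is sharp for all $\beta$, $\omega$ and $M$.

## 5. Applications

We first return to the setting of [18]. Let $\Omega=\mathbb R^n$, so that the scaling matrices there equal $I$. By Lemma 3.1, a test map satisfies Assumptions A1–A4 of [18]: the level sets are compact, the map is strongly semismooth, each component is $C^1$ off its zero set, and the generalized Jacobians are bounded. The condition numbers are bounded as well. Taking $\kappa=2/\eta$ in Theorem 3.5 gives the following.

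**Corollary 5.1.** *For every $\eta\in(0,1)$ and every positive null sequence $\{\alpha_k\}$, there are a system on $\mathbb R^3$ satisfying these assumptions and a field of admissible directions with the following property. From every $x_0\ne x^*$, and for all $\beta,\omega,M$, the backtracking algorithm with these directions converges to the unique solution $x^*$, but $\|x_k-x^*\|>\alpha_k$ for all large $k$.*

The lower bound also holds for full steps. So the hypothesis $\eta_k\to0$ in [18, Theorem 4.2] cannot be replaced by any fixed positive bound that is independent of the problem.

The two thresholds also show that a line search can destroy a linear rate that full steps would have. For $\kappa\ge2$,

$$\eta_B(\kappa,\beta)\le\frac2{\kappa^2+\kappa^{-2}}<\frac1\kappa.$$

Theorems 4.1 and 4.4(b) therefore give the next result.

**Corollary 5.2.** *Let $\kappa\ge2$ and $\eta_B(\kappa,\beta)<\eta<1/\kappa$, and let $\{\alpha_k\}$ be a positive null sequence. There is a $\kappa$-test map on $\mathbb R^2$ on which full steps converge locally q-linearly for all admissible directions, while some run of monotone backtracking has $\|x_k\|>\alpha_k$ for all large $k$.*

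For example, let $\kappa=5$ and $\eta=0.1$. Full steps then reduce the error by an asymptotic factor of at most $\frac12$. Monotone backtracking has no guaranteed rate, for any choice of $\beta$ and $\omega$.

Finally, these lower bounds require that $\nabla h$ fail to be Lipschitz near $x^*$. Suppose that Assumption L holds and $\nabla h$ is Lipschitz there. Since $\|s_k\|=O(\|H(x_k)\|)$, the usual descent estimate and (2.2) bound $\lambda_k$ away from zero for every $\eta<1$. The last paragraph of the proof of Theorem 4.2 then gives a linear rate.

This applies to the Fischer–Burmeister reformulation of a complementarity problem whose defining map has a locally Lipschitz Jacobian. Indeed, the squared Fischer–Burmeister function is smooth off the origin and positively homogeneous of degree two, so its gradient is Lipschitz. Thus the linear rate for such problems, at solutions satisfying Assumption L, rests on more than strong semismoothness, regularity and a $C^1$ merit function.

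**Concluding remark.** At interior solutions with condition numbers at most $\kappa$, the threshold for a fixed forcing term is $\eta_S(\kappa)$ when step lengths are unrestricted and $n\ge3$. It is $\eta_B(\kappa,\beta)$ for a uniform local rate of backtracking. We have not settled the cases of equality, the threshold for unrestricted step lengths in the plane, or whether Theorem 4.4(b) extends to $M>0$ in the range $\eta_B<\eta\le\eta_S$. Our lower bounds limit what can be deduced from (1.2) alone, and a particular inner solver may avoid the directions used here.

## References

[1] F.L. Bauer, A.S. Householder, Some inequalities involving the euclidean condition of a matrix, Numer. Math. 2 (1960) 308–311.

[2] Y. Chen, Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data, arXiv:2612.20730, 2026.

[3] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

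[4] Y.-H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

[5] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[6] F.R. de Oliveira, O.P. Ferreira, Inexact Newton method with feasible inexact projections for solving constrained smooth and nonsmooth equations, arXiv:1810.11640, 2018.

[7] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

[8] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. II, Springer, New York, 2003.

[9] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[10] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis, Deterministic nonsmooth nonconvex optimization, in: Proceedings of the 36th Conference on Learning Theory, 2023.

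[11] M. Lin, G. Sinnamon, The generalized Wielandt inequality in inner product spaces, arXiv:1201.6294, 2012.

[12] J.M. Martínez, L. Qi, Inexact Newton methods for solving nonsmooth equations, J. Comput. Appl. Math. 60 (1995) 127–145.

[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, Math. Oper. Res. 18 (1993) 227–244.

[15] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

[16] M. Ulbrich, Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems, SIAM J. Optim. 11 (2001) 889–917.

[17] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Programming Stud. 3 (1975) 145–173.

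[18] D. Zhu, Affine scaling inexact generalized Newton algorithm with interior backtracking technique for solving bound-constrained semismooth equations, J. Comput. Appl. Math. 187 (2006) 227–252.
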